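# Comparing eigenvalue sets of symmetric interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one radius matrix gives a symmetric interval matrix a larger eigenvalue set than another, for every symmetric midpoint. This happens exactly when the difference of the radii is copositive. We also characterize the radii for which the symmetric eigenvalue set always covers the real eigenvalues obtained by forgetting symmetry. In particular, doubling the radius suffices for every symmetric midpoint if and only if the radius is positive semidefinite. The proofs rest on a splitting theorem for compact convex sets of nonsingular symmetric matrices. As an application, we reduce the known constants for symmetric componentwise backward errors from $3$ to $2$ for diagonally dominant matrices, and from $2n-1$ to $1+\sqrt{n/2}$ for positive definite ones. Finally, forgetting symmetry can create exponentially many components in a single gap of the eigenvalue set.

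**Keywords:** interval matrix, symmetric matrix, eigenvalue set, copositive matrix, backward error.

## 1 Introduction

An uncertain symmetric matrix is often described by a midpoint, which holds the nominal entries, and a radius, which holds the tolerances. The eigenvalues of all admissible symmetric matrices form its eigenvalue set. Enlarging every tolerance enlarges this set. It is less clear whether uncertainty in some entries can be traded for uncertainty in others. This paper asks: *when does one radius give a larger eigenvalue set than another, whatever the midpoint?*

Earlier work concerns one interval matrix at a time. Deif [5] described the eigenvalue set under a sign invariance assumption, and Hertz [7] determined its two extreme points. Rohn [20] characterized the boundary of the real eigenvalue set of a general interval matrix. Hladík, Daney and Tsigaridas gave outer bounds [13] and described the boundary in the symmetric case [15]. Hladík later studied computational complexity [11] and tridiagonal matrices [12]. We know of no earlier treatment of the comparison question.

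The question is suggested by two observations in [15]. If the symmetry constraint is forgotten, the convex hull of the real eigenvalue set stays the same [15, Theorem 2], but new eigenvalues may appear in its gaps [15, Example 1]. One would like to know how much additional *symmetric* uncertainty accounts for them.

A related problem occurs for linear systems. A backward perturbation of a symmetric matrix can be made symmetric at no cost in the spectral norm [3]. Its componentwise counterpart was studied by Higham and Higham [8], and Rump [21] showed that there the cost is unbounded. The best positive results we know are due to Smoktunowicz [22], see also [9, Problem 7.12]: a factor $3$ suffices for diagonally dominant matrices, and $2n-1$ for positive definite ones. Herceg and Krejić [6] treated H-matrices.

We answer the comparison question by explicit quadratic inequalities, both with and without symmetry in the enclosed family. These give the exact worst-case cost of forgetting symmetry for every radius, and the optimal backward error constant for every symmetric matrix.

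Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 derives its consequences and counts components. Section 5 contains examples, and Section 6 concludes.

## 2 Basic definitions and theoretical background

All matrices are real. Absolute values and the relation $\le$ are entrywise. A *radius* is a symmetric nonnegative $n\times n$ matrix. For a symmetric matrix $M$ and a radius $R$, put
$$
[M\pm R]:=\{A;\ |A-M|\le R\},\qquad [M\pm R]^S:=\{A\in[M\pm R];\ A=A^T\}.
$$
For a matrix or a family of matrices $\mathcal F$, let $\Lambda(\mathcal F)$ be the set of all real eigenvalues that occur in it. The family is *regular* if $0\notin\Lambda(\mathcal F)$.

Let $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ be the eigenvalues of a symmetric matrix $A$. The range of each $\lambda_i$ over $[M\pm R]^S$ is a compact interval, and $\Lambda([M\pm R]^S)$ is the union of these $n$ intervals.

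A symmetric matrix $C$ is *copositive* if $x^TCx\ge0$ for all $x\ge0$. A *disjoint pair* consists of vectors $p,q\ge0$ with disjoint supports; either may be zero. We also use the following notation.

| Symbol | Meaning |
|---|---|
| $e$, $e_i$ | the vector of ones and the $i$th unit vector |
| $x_J$ | the vector $x$ with its entries outside $J$ set to zero |
| $R[J,J^c]$ | the submatrix with rows in $J$ and columns outside $J$ |
| $\rho(A)$ | the spectral radius |
| $\lVert\cdot\rVert$ | the Euclidean norm, or the spectral norm of a matrix |
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $d_H$ | the Hausdorff distance |

We need two standard results.

**Borsuk–Ulam theorem** [16]. Every continuous odd map from the unit sphere of $\mathbb R^n$ to $\mathbb R^{n-1}$ has a zero.

**Batson–Spielman–Srivastava theorem** [2]. Let $G=\sum_k v_kv_k^T$ be a finite sum with $v_k\in\mathbb R^n$, and let $0<\varepsilon<1$. There are weights $s_k\ge0$, at most $\lceil n/\varepsilon^2\rceil$ of them nonzero, such that
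$$
(1-\varepsilon)^2G\preceq\sum_k s_kv_kv_k^T\preceq(1+\varepsilon)^2G .
$$

## 3 Main theorem

**Theorem 1.** *Let $R$ and $R'$ be radii.*

*(a) The inclusion $\Lambda([M\pm R]^S)\subseteq\Lambda([M\pm R']^S)$ holds for every symmetric $M$ if and only if $R'-R$ is copositive.*

*(b) The inclusion $\Lambda([M\pm R])\subseteq\Lambda([M\pm R']^S)$ holds for every symmetric $M$ if and only if*
$$
(p+q)^TR(p+q)\le p^TR'p+q^TR'q\quad\text{for every disjoint pair }p,q. \tag{1}
$$

*(c) The inclusion $\{Ex;\ E\in[0\pm R]\}\subseteq\{Fx;\ F\in[0\pm R']^S\}$ holds for every $x\in\mathbb R^n$ if and only if (1) holds and $R\le R'$.*

Part (c) describes when the eigenvector can be kept together with the eigenvalue. Parts (a) and (b) allow entries of $R'$ to be smaller than those of $R$. In that case the eigenvector may have to change, and so may the index of the eigenvalue (Example 2).

We prepare the proof with two results on convex families. For a family $\mathcal K$ of symmetric matrices, define
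$$
\begin{aligned}
\mathcal P&:=\{0\}\cup\{a;\ a^TAa>0\text{ for all }A\in\mathcal K\},\\
\mathcal N&:=\{0\}\cup\{b;\ b^TAb<0\text{ for all }A\in\mathcal K\}.
\end{aligned}
$$
Both sets are closed under multiplication by real numbers.

**Theorem 2.** *A nonempty compact convex family $\mathcal K$ of symmetric matrices is regular if and only if $\mathcal P+\mathcal N=\mathbb R^n$.*

*Proof.* If $0\ne x=a+b$ with $a\in\mathcal P$ and $b\in\mathcal N$, then $(a-b)^TAx=a^TAa-b^TAb>0$ for all $A\in\mathcal K$. Hence $Ax\neq0$, which proves sufficiency.

Now let $\mathcal K$ be regular. By compactness, there are $0<c\le L$ with
$$
c\|x\|\le\|Ax\|\le L\|x\|\qquad(A\in\mathcal K,\ x\in\mathbb R^n).
$$
Let $u(x)$ be the unique point of least norm in the compact convex set $\mathcal Kx$. Then $u(tx)=tu(x)$ for all real $t$, and the optimality condition gives
$$
u(x)^TAx\ge\|u(x)\|^2\ge c^2\|x\|^2\qquad(A\in\mathcal K).
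$$
The map $u$ is continuous. Indeed, if $x_k\to x$, then $u(x_k)$ is bounded. Each of its limit points lies in $\mathcal Kx$ and has norm at most $\|Ax\|$ for every $A\in\mathcal K$, so it equals $u(x)$.

Put $T(x):=x+u(x)/L$. This map increases all the quadratic forms at once: for $A\in\mathcal K$,
$$
T(x)^TA\,T(x)\ge x^TAx+\frac2L\|u(x)\|^2-\frac1L\|u(x)\|^2\ge x^TAx+\frac{c^2}{L}\|x\|^2. \tag{2}
$$

Fix $A_0\in\mathcal K$, and let $V_+$ and $V_-$ be its positive and negative spectral subspaces. Let $v\in V_+$, and let $v_k$ be its $k$th iterate under $T$. Applying (2) to $A_0$ gives
$$
L\|v_k\|^2\ge v_k^TA_0v_k\ge v^TA_0v\ge c\|v\|^2 .
$$
Applying (2) to an arbitrary $A\in\mathcal K$ therefore gives
$$
v_k^TAv_k\ge\Big(-L+\frac{kc^3}{L^2}\Big)\|v\|^2 .
$$
Fix $k>(L/c)^3$ and set $\varphi(v):=v_k$. The map $\varphi:V_+\to\mathcal P$ is continuous and odd, and it vanishes only at $0$. The same construction for $-\mathcal K$ gives a map $\psi:V_-\to\mathcal N$ with these properties.

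Let $x\ne0$, and let $\Pi$ be the orthogonal projection onto $x^\perp$. Write each $v\in\mathbb R^n$ as $v_++v_-$ with $v_\pm\in V_\pm$. By the Borsuk–Ulam theorem, $\Pi(\varphi(v_+)+\psi(v_-))=0$ for some unit vector $v$. Thus
$$
\varphi(v_+)+\psi(v_-)=tx
$$
for some real $t$. If $t=0$, both summands lie in $\mathcal P\cap\mathcal N=\{0\}$, which forces $v=0$. Hence $t\ne0$, and division by $t$ gives $x\in\mathcal P+\mathcal N$. ∎

The least-norm step is borrowed from the deformation arguments of nonsmooth critical point theory [4]. Agrachev and Lerario [1] developed a general relation between the topology of a system of quadratic inequalities and the inertia on its convex hull, including the case of constant inertia. The maps $\varphi$ and $\psi$ cannot always be chosen linear (Example 3).

**Theorem 3.** *Let $\mathcal K$ be a nonempty compact convex family of symmetric matrices, and let $E\in\mathbb R^{n\times n}$. Then $\Lambda(M+E)\subseteq\Lambda(M+\mathcal K)$ for every symmetric $M$ if and only if*
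$$
(a-b)^TE(a+b)\ge\min_{F\in\mathcal K}a^TFa-\max_{F\in\mathcal K}b^TFb\qquad\text{for all }a,b\in\mathbb R^n. \tag{3}
$$

*Proof.* Assume (3), let $\lambda\notin\Lambda(M+\mathcal K)$, and put $B:=M-\lambda I$. Given $x\ne0$, split $x=a+b$ by Theorem 2 applied to $B+\mathcal K$. Then
$$
(a-b)^T(B+E)x\ge\min_{F\in\mathcal K}a^T(B+F)a-\max_{F\in\mathcal K}b^T(B+F)b>0 .
$$
So $B+E$ is nonsingular, and $\lambda\notin\Lambda(M+E)$.

We turn to the converse. For $n=1$, the inclusion means $E\in\mathcal K$, which implies (3). Let $n\ge2$ and suppose that (3) fails for some $a,b$. We construct a symmetric $M$ such that $M+E$ is singular and $M+\mathcal K$ is regular.

After a small perturbation, $a$ and $b$ are linearly independent. Congruence preserves symmetry and singularity, so we may assume $a=e_1$ and $b=e_2$. Write $E(e_1+e_2)=(y_1,y_2,\tilde y^T)^T$. Since (3) fails, there is a number $t$ with
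$$
\max_{F\in\mathcal K}f_{22}-y_2<t<\min_{F\in\mathcal K}f_{11}-y_1 .
$$
Put
$$
M:=\begin{pmatrix}-y_1-t&t&-\tilde y^T\\ t&-y_2-t&0\\ -\tilde y&0&\mu I\end{pmatrix},
$$
where the last block row and column are absent if $n=2$. Then $(M+E)(e_1+e_2)=0$.

For $F\in\mathcal K$, the first diagonal entry of $M+F$ is positive and the second is negative, both uniformly bounded away from zero. For large $\mu$, the trailing block of order $n-2$ is nonsingular. Its Schur complement differs from the leading $2\times2$ block by $O(1/\mu)$, uniformly in $F$. This Schur complement is thus symmetric with diagonal entries of opposite signs, so its determinant is negative. Hence $M+\mathcal K$ is regular. ∎

For symmetric $E$, condition (3) says that $x^TEx\in\{x^TFx;\ F\in\mathcal K\}$ for every $x$. Consequently, *the eigenvalue set of a compact convex family of symmetric matrices is determined by the ranges of its quadratic forms at single vectors.*

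*Proof of Theorem 1.* Take $\mathcal K=[0\pm R']^S$. The maximum of $a^TFa$ over $\mathcal K$ is $|a|^TR'|a|$, and the minimum is its negative.

(a) By Theorem 3, the inclusion holds for all symmetric $M$ exactly when
$$
b^TEb-a^TEa\le|a|^TR'|a|+|b|^TR'|b|
$$
for all $a,b$ and all $E\in[0\pm R]^S$. This follows from copositivity of $R'-R$, since $|x^TEx|\le|x|^TR|x|$. Conversely, the choice $E=R$, $a=0$, $b\ge0$ gives copositivity.

(b) Minimizing the left side of (3) over $|E|\le R$, we see that the inclusion holds for all symmetric $M$ exactly when
$$
|a-b|^TR\,|a+b|\le|a|^TR'|a|+|b|^TR'|b|\qquad\text{for all }a,b. \tag{4}
$$
For a disjoint pair, (4) is (1).

Conversely, assume (1). Given $a,b$, let $J:=\{i;\ |a_i|\ge|b_i|\}$ and
$$
s:=|a|_J+|b|_{J^c},\qquad t:=|b|_J+|a|_{J^c}.
$$
The numbers $|a_i+b_i|$ and $|a_i-b_i|$ are $s_i+t_i$ and $s_i-t_i$ in some order. So $|a+b|=s+\tau$ and $|a-b|=s-\tau$ for a vector $\tau$ with $|\tau|=t$. Therefore
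$$
|a-b|^TR\,|a+b|=s^TRs-\tau^TR\tau\le s^TRs+t^TRt .
$$
Applying (1) to $s$ and to $t$ bounds the last expression by
$$
|a|_J^TR'|a|_J+|a|_{J^c}^TR'|a|_{J^c}+|b|_J^TR'|b|_J+|b|_{J^c}^TR'|b|_{J^c}.
$$
Since $R'\ge0$, this proves (4).

(c) The inclusion in (c) implies the one in (b), and hence (1). Taking $E=R$ and $x=e_j$ gives $R\le R'$.

For the converse we use duality, as in the description of symmetric solution sets [10]. The set $\mathcal Kx$ is compact and convex, so it suffices to show that $\max_{|E|\le R}u^TEx\le\max_{F\in\mathcal K}u^TFx$ for every $u$. These maxima are $\sum_{i,j}r_{ij}\alpha_{ij}$ and $\sum_{i,j}r'_{ij}\beta_{ij}$, where
$$
\alpha_{ij}:=\tfrac12\big(|u_ix_j|+|u_jx_i|\big),\qquad\beta_{ij}:=\tfrac12|u_ix_j+u_jx_i| .
$$
Put $w_i:=\sqrt{|u_ix_i|}$, $J:=\{i;\ u_ix_i\ge0\}$, $p:=w_J$ and $q:=w_{J^c}$.

If $i,j$ both lie in $J$ or both lie in $J^c$, the product of $u_ix_j$ and $u_jx_i$ is $w_i^2w_j^2$. Then $\beta_{ij}=\alpha_{ij}\ge w_iw_j$, and $R\le R'$ gives
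$$
r'_{ij}\beta_{ij}-r_{ij}\alpha_{ij}\ge(r'_{ij}-r_{ij})w_iw_j .
$$
Otherwise the product is $-w_i^2w_j^2$. Then $\alpha_{ij}-\beta_{ij}=\min\{|u_ix_j|,|u_jx_i|\}\le w_iw_j$, and $R\le R'$ gives
$$
r'_{ij}\beta_{ij}-r_{ij}\alpha_{ij}\ge-r_{ij}w_iw_j .
$$
Summing over all $i,j$ and using (1), we obtain
$$
\sum_{i,j}(r'_{ij}\beta_{ij}-r_{ij}\alpha_{ij})\ge p^TR'p+q^TR'q-(p+q)^TR(p+q)\ge0 .\qquad∎
$$

Every symmetric matrix is a difference of two radii. For rational data, deciding the property in (a) is therefore co-NP-complete, as copositivity testing is [17]. The condition $R\preceq R'$ is sufficient and easy to check.

## 4 The cost of forgetting symmetry

We measure the cost in three ways: by a factor in the radius, by a distance between eigenvalue sets, and by the number of components.

### 4.1 Inflating the radius

For a radius $R\ne0$, let $\kappa(R)$ be the least $c$ such that
$$
(p+q)^TR(p+q)\le c\,(p^TRp+q^TRq)\quad\text{for every disjoint pair }p,q,
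$$
and let $\kappa(R)=\infty$ if there is no such $c$. Taking $p=e$ and $q=0$ shows that $\kappa(R)\ge1$.

**Corollary 1.** *Let $R\ne0$ be a radius and let $c\ge0$. The inclusion*
$$
\Lambda([M\pm R])\subseteq\Lambda([M\pm cR]^S)
$$
*holds for every symmetric $M$ if and only if $c\ge\kappa(R)$. Moreover:*

1. *$\kappa(R)\le2$ if and only if $R$ is positive semidefinite.*
2. *If a nonzero row of $R$ has a zero diagonal entry, then $\kappa(R)=\infty$.*
3. *If the diagonal part $D$ of $R$ is nonsingular, then $\kappa(R)\le\rho(D^{-1}R)$. Equality holds if the graph of the nonzero off-diagonal entries is bipartite.*

*Proof.* The equivalence is Theorem 1(b) with $R'=cR$.

Item 1 follows from the identity
$$
2(p^TRp+q^TRq)-(p+q)^TR(p+q)=(p-q)^TR(p-q),
$$
because every vector is the difference of a disjoint pair.

For item 2, suppose $r_{ii}=0<r_{ij}$. Take $p=te_i$ and $q=e_j$, and let $t\to\infty$.

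For item 3, put $\rho:=\rho(D^{-1}R)$. Then $R\preceq\rho D$, and so
$$
(p+q)^TR(p+q)\le\rho\,(p^TDp+q^TDq)\le\rho\,(p^TRp+q^TRq).
$$
In the bipartite case, split a nonnegative Perron vector of $D^{-1}R$ along the bipartition. Both inequalities then become equalities. ∎

The same constant governs backward errors of linear systems with unperturbed right-hand side.

**Corollary 2.** *Let $A\ne0$ be symmetric and let $\varepsilon>0$. A constant $c\geq 0$ has the following property if and only if $c\ge\kappa(|A|)$: whenever $(A+E)x=b$ with $|E|\le\varepsilon|A|$, there is a symmetric $F$ with $(A+F)x=b$ and $|F|\le c\,\varepsilon|A|$.*

*One may take $c=2$ if $A$ is diagonally dominant, and $c=1+\sqrt{n/2}$ if $A$ is positive definite.*

*Proof.* The equivalence is Theorem 1(c) for the radii $\varepsilon|A|$ and $c\varepsilon|A|$, since $\kappa(|A|)\ge1$. If $A$ is diagonally dominant, then $|A|$ is positive semidefinite, and Corollary 1 applies.

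Let $A$ be positive definite and put $R:=|A|$. Congruence by a positive diagonal matrix does not change $\kappa$, so we may assume $a_{ii}=1$ for all $i$. The matrix $B:=(a_{ij}^2)$ is positive semidefinite by the Schur product theorem. Also $B\le R$ and $I\le R$.

Let $p,q$ be a disjoint pair with supports of sizes $k,l$, and put $\alpha:=p^TRp$ and $\beta:=q^TRq$. The Cauchy–Schwarz inequality gives
$$
p^TBq\le\sqrt{\alpha\beta},\qquad(e^Tp)(e^Tq)\le\sqrt{kl}\,\|p\|\|q\|\le\frac n2\sqrt{\alpha\beta}.
$$
Applying it once more, with weights $p_iq_j$, we get
$$
(p^TRq)^2\le(p^TBq)(e^Tp)(e^Tq)\le\frac n2\,\alpha\beta .
$$
Thus $2p^TRq\le\sqrt{n/2}\,(\alpha+\beta)$, which proves $\kappa(R)\le1+\sqrt{n/2}$. ∎

Example 4 shows that $2$ is optimal for every $n\ge2$, and that $1+\sqrt{n/2}$ is optimal whenever a Hadamard matrix of order $n/2$ exists.

### 4.2 Distance between eigenvalue sets

**Corollary 3.** *Let $R,R'$ be radii of order $n\ge2$. With suprema taken over symmetric $M$,*
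$$
\sup_M d_H\big(\Lambda([M\pm R]),\Lambda([M\pm R]^S)\big)=\max_{\emptyset\ne J\subsetneq\{1,\dots,n\}}\|R[J,J^c]\|, \tag{5}
$$
$$
\sup_M d_H\big(\Lambda([M\pm R]^S),\Lambda([M\pm R']^S)\big)=\max_{x\ge0,\ \|x\|=1}|x^T(R-R')x| . \tag{6}
$$

*Proof.* For $h\ge0$ we have
$$
\Lambda([M\pm(R+hI)]^S)=\Lambda([M\pm R]^S)+[-h,h].
$$
One inclusion is Weyl's perturbation inequality, and the other follows by adding multiples of $I$.

By Theorem 1(b), the left side of (5) is therefore at most $h$ exactly when $2p^TRq\le h(\|p\|^2+\|q\|^2)$ for all disjoint pairs. A nonnegative matrix attains its spectral norm on nonnegative vectors, so (5) follows.

By Theorem 1(a), the left side of (6) is at most $h$ exactly when both matrices $hI\pm(R-R')$ are copositive. This gives (6). ∎

The right side of (6) is at most $\|R-R'\|$. Matching the two families entry by entry gives only $\||R-R'|\|$, which loses all cancellation. The cancellation lets us replace a dense radius by a sparse one, for all midpoints at once. The natural scale for the error is $\rho(R)$, the half-width of the standard enclosures $\lambda_i(M)+[-\rho(R),\rho(R)]$; see [13].

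**Corollary 4.** *For every radius $R$ and $0<\varepsilon<1$, there is a radius $R'$ with at most $\lceil n/\varepsilon^2\rceil$ nonzero entries above the diagonal such that, for every symmetric $M$,*
$$
d_H\big(\Lambda([M\pm R]^S),\Lambda([M\pm R']^S)\big)\le9\varepsilon\rho(R).
$$

*Proof.* Write $\rho=\rho(R)$. Joining Perron vectors of the irreducible blocks of $R$ gives a positive vector $w$ with $Rw\le\rho w$. Put
$$
v_{ij}:=\sqrt{\frac{r_{ij}}{w_iw_j}}\,(w_je_i+w_ie_j),\qquad G:=\sum_{i<j}v_{ij}v_{ij}^T .
$$
The matrix $G$ agrees with $R$ off the diagonal, and $g_{ii}=\sum_{j\ne i}r_{ij}w_j/w_i\le\rho$. Hence $0\le G\le R+\rho I$ and $\|G\|\le2\rho$.

The Batson–Spielman–Srivastava theorem gives a reweighted sum $G'\ge0$ of at most $\lceil n/\varepsilon^2\rceil$ terms, with $-3\varepsilon G\preceq G'-G\preceq3\varepsilon G$. Thus $\|G'-G\|\le6\varepsilon\rho$ and $|g'_{ii}-g_{ii}|\le3\varepsilon\rho$. Let $R'$ have the diagonal of $R$ and the off-diagonal entries of $G'$. Then $\|R'-R\|\le9\varepsilon\rho$, and (6) applies. ∎

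### 4.3 How many new components can appear?

The set $\Lambda([M\pm R]^S)$ has at most $n$ components. By Rohn [20], every boundary point of $\Lambda([M\pm R])$ is an eigenvalue of $M-\operatorname{diag}(y)R\operatorname{diag}(z)$ for some $y,z\in\{\pm1\}^n$. That set therefore has at most $n4^n$ components.

The structure of general real eigenvalue sets is an older topic, cf. [14], and we claim no priority for the mere fact that they can have more than $n$ components. We show that exponential growth occurs even for symmetric data and a radius of rank one. The construction uses Nemirovskii's device [18] of encoding signed sums in a rank-one modification of the identity.

**Theorem 4.** *For every $n\ge5$ there are a symmetric matrix $M$, a radius $R$ of rank one, and an interval $\mathcal I$ disjoint from $\Lambda([M\pm R]^S)$, such that $\mathcal I$ contains at least $2^{n-5}$ components of $\Lambda([M\pm R])$.*

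*Proof.* Write $\|H\|_{\infty,1}$ for the maximum of $y^THz$ over $\pm1$ vectors $y,z$. We use the criterion of Poljak and Rohn [19]:
$$
I-HE\text{ is singular for some }|E|\le ee^T\iff\|H\|_{\infty,1}\ge1. \tag{7}
$$
Indeed, $x=HEx$ implies $\|x\|_1\le\|H\|_{\infty,1}\|x\|_1$. Conversely, take $E=zy^T/(y^THz)$ for maximizing $y,z$.

Put $k:=n-4$, $m:=k+1$, and
$$
w:=3m\,(1,2,4,\dots,2^{k-1})^T,\qquad\mathcal I:=[2m,\ 3m\,2^k].
$$
The numbers $w^Tz$, $z\in\{\pm1\}^k$, are the odd multiples of $3m$ of absolute value less than $3m\,2^k$. Exactly $2^{k-1}$ of them lie in $\mathcal I$. Let $d(\lambda)$ be the distance from $\lambda$ to the nearest of the numbers $w^Tz$.

For parameters $\alpha,\beta>3m\,2^k$, define
$$
N:=\begin{pmatrix}\alpha&w^T\\ w&0\end{pmatrix}\oplus\operatorname{diag}(0,0,\beta)\in\mathbb R^{n\times n},
$$
$$
U:=\big(e_1+e_{m+1},\ e_2,\ \dots,\ e_m,\ \sqrt m\,e_{m+2}+\sqrt\beta\,e_{m+3}\big)\in\mathbb R^{n\times(m+1)}.
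$$
The columns of $U$ are orthogonal. Let $r\in\mathbb R^n$ list their lengths, followed by two zeros. Complete the normalized columns to an orthogonal matrix $O$, and put $M:=O^TNO$ and $R:=rr^T$. The members of $[M\pm R]$ are exactly the matrices $O^T(N+UEU^T)O$ with $|E|\le ee^T$. Symmetric members correspond to symmetric $E$.

For $\lambda\in\mathcal I$, the matrix $\lambda I-N$ is nonsingular, and block inversion gives
$$
H:=U^T(\lambda I-N)^{-1}U=G\oplus(-g),
$$
where
$$
G=\frac1\lambda I_m-\delta vv^T,\quad v=\begin{pmatrix}1\\ w/\lambda\end{pmatrix},\quad\delta=\frac1{\alpha-\lambda+\|w\|^2/\lambda},\quad g=1+\frac\lambda{\beta-\lambda}-\frac m\lambda .
$$
The number $\lambda$ is an eigenvalue of $N+UEU^T$ exactly when $I-HE$ is singular.

Fix $\alpha$ so large that $G$ is positive definite throughout $\mathcal I$. Since $m/\lambda\le1/2$, for all large $\beta$ we also have $0<g<1$ throughout $\mathcal I$. For a positive definite matrix, the maximum defining $\|\cdot\|_{\infty,1}$ is attained with $y=z$. Hence
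$$
\|G\|_{\infty,1}=\frac m\lambda-\frac{\delta\,d(\lambda)^2}{\lambda^2}\le\frac12,\qquad
\|H\|_{\infty,1}=1+\frac\lambda{\beta-\lambda}-\frac{\delta\,d(\lambda)^2}{\lambda^2}.
$$

By (7), each odd multiple of $3m$ in $\mathcal I$ belongs to $\Lambda([M\pm R])$. The number $\delta$ is positive and independent of $\beta$. So for large $\beta$, the point $2m$ and all even multiples of $3m$ in $\mathcal I$ lie outside this set. This gives at least $2^{k-1}=2^{n-5}$ components inside $\mathcal I$.

Finally, let $\lambda\in\mathcal I$, let $E$ be symmetric with $|E|\le ee^T$, and let $E_1$ be its leading $m\times m$ block. By (7), $G^{-1}-tE_1$ is nonsingular for $0\le t\le1$. It is positive definite at $t=0$, and hence at $t=1$. Thus $H^{-1}-E$ is symmetric, its leading $m\times m$ block is positive definite, and its last diagonal entry is at most $1-1/g<0$. The Schur complement of the leading block is negative, so $H^{-1}-E$ is nonsingular. Therefore $\lambda\notin\Lambda([M\pm R]^S)$. ∎

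Since $rr^T$ is positive semidefinite, Corollary 1 shows that all these components lie in $\Lambda([M\pm2R]^S)$, which is a union of only $n$ intervals.

## 5 Examples

**Example 1.** The symmetric interval matrix of [15, Example 1] consists of the matrices
$$
A(s)=\begin{pmatrix}1&2&s\\2&1&1\\ s&1&1\end{pmatrix},\qquad1\le s\le5 .
$$
There, forgetting symmetry produces an eigenvalue near $-0.6458$. The only nonzero entries of the radius are $r_{13}=r_{31}=2$, so $\kappa(R)=\infty$.

In fact, no inflation suffices even for this particular midpoint. With $u=1-\lambda$,
$$
\det(A(s)-\lambda I)=-us^2+4s+u^3-5u .
$$
The discriminant in $s$ is $4(u^2-1)(u^2-4)$, which is negative for $-1<\lambda<0$.

Diagonal uncertainty does compensate. By Theorem 1(b), the radius $R+\operatorname{diag}(d_1,0,d_3)$ with $d_1,d_3\ge0$ works for every symmetric midpoint exactly when $d_1d_3\ge4$.

**Example 2.** Theorem 1(a) does not hold for the individual eigenvalue intervals. Let
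$$
H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad
M=\begin{pmatrix}0&H\\ H&0\end{pmatrix},\quad
R=\begin{pmatrix}0&ee^T\\ ee^T&0\end{pmatrix},\quad
R'=\begin{pmatrix}ee^T&0\\0&ee^T\end{pmatrix}.
$$
Then $R'-R=zz^T$ for $z=(1,1,-1,-1)^T$, so the theorem applies. The family $[M\pm R]^S$ contains the zero matrix, so $\lambda_1$ takes the value $0$ on it.

Since $M^2=2I$, the matrix $X:=\sqrt2I+M$ is positive semidefinite, with trace $4\sqrt2$. For $A\in[M\pm R']^S$,
$$
4\sqrt2\,\lambda_1(A)\ge\operatorname{tr}(XA)=8+\sqrt2\operatorname{tr}A\ge8-4\sqrt2 .
$$
Thus $\lambda_1\ge\sqrt2-1$ on the second family. The value $0$ is an eigenvalue there, but never the largest one.

**Example 3.** The splitting in Theorem 2 need not come from two subspaces. Consider
$$
\mathcal K=\begin{pmatrix}0&[1,4]&[1,4]\\ [1,4]&0&[1,4]\\ [1,4]&[1,4]&0\end{pmatrix}^S .
$$
Every member has zero trace and positive determinant, and hence one positive and two negative eigenvalues.

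Take $a_{23}=4$ and $a_{12}=a_{13}=1$. For $x=(t,1,1)^T$ with $-2\le t\le1$, we have $x^TAx=8+4t\ge0$. By symmetry, the three segments from $e$ to $e-3e_i$ avoid $\mathcal N$. If $\mathcal N$ contained a plane $\ell^\perp$, the three numbers $\ell^T(e-3e_i)$ would have the same strict sign. But their sum is zero. So $\mathcal N$ contains no two-dimensional subspace.

**Example 4.** Let $H$ be a Hadamard matrix of order $m$, let $n=2m$, and let $0<\theta<1$. The matrix
$$
A=\begin{pmatrix}I&\theta H/\sqrt m\\ \theta H^T/\sqrt m&I\end{pmatrix}
$$
is positive definite. Taking for $p,q$ the indicator vectors of the two blocks gives
$$
\kappa(|A|)\ge1+\theta\sqrt{n/2}.
$$
As $\theta\to1$, this approaches the bound of Corollary 2. For $m=1$, the matrix is diagonally dominant and the lower bound tends to $2$. Appending an identity block extends this case to every $n\ge2$.

## 6 Conclusion and future directions

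When the comparison must hold for every symmetric midpoint, the eigenvalue sets of symmetric interval matrices are ordered by the copositive order of their radii. Inequality (1) describes exactly which radii compensate for forgetting symmetry. It yields the least inflation factor, the worst-case distance between the two eigenvalue sets, and the optimal constant for symmetrizing a componentwise backward error.

In all our comparisons the enclosing family is symmetric. We do not know a criterion for $\Lambda([M\pm R])\subseteq\Lambda([M\pm R'])$ to hold for every symmetric $M$. The largest number of components for symmetric data lies between $2^{n-5}$ and $n4^n$, and its exact growth rate also remains to be determined.
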